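# Learnable classes that are not averages of learnable concept classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a random concept class of bounded VC dimension produces a learnable class of real-valued functions. We ask whether, up to uniform approximation, every learnable real-valued class arises in this way. The answer is no. We construct a $[0,1]$-valued class that is PAC and online learnable, in both the agnostic and realizable cases, and has uniform distance at least $1/2$ from every such average. Its fat-shattering dimension is at most $2$ at large scales and can grow arbitrarily slowly as the scale shrinks. This is sharp, since a class whose dimension is bounded over all scales is exactly an average. A variant shows that no prescribed growth rate for the dimension can be secured by passing to an approximating class. The examples can also be made definable in a stable metric theory. This gives a stable metric structure that is not interpretable in the Keisler randomization of any classical NIP theory.

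## 1 Introduction

Learning theory has one combinatorial account of Boolean functions and another of real-valued functions. A concept class is PAC learnable when its VC dimension is finite, and online learnable when its Littlestone dimension is finite. For real-valued classes, each of these numbers is replaced by a family of dimensions, one for each scale.

There is a general way to pass from the first setting to the second. Choose a concept class at random, and record for each input and parameter the probability of the label $1$. Building on model-theoretic work of Keisler (1999) and Ben Yaacov (2009), Anderson and Benedikt (2025) give explicit bounds showing that this *expectation class* inherits agnostic PAC and online learnability. Their motivating example is the estimation of query selectivities in a database, but the construction reaches much further. Once uniform approximation is allowed, it produces all classes of finite pseudo-dimension and the inner product on the unit sphere of a Hilbert space. It also produces everything obtained from these by duality, mixtures and continuous operations.

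This suggests a converse: *is every learnable real-valued class approximately the expectation class of a learnable random concept class?* A positive answer would reduce real-valued learnability to Boolean learnability. In model theory, it would say that tame continuous formulas are approximated by randomizations of tame classical ones.

**Contributions: limits of randomization.** We show that the converse fails by the largest possible amount. Every $[0,1]$-valued class is within $1/2$ of the constant $1/2$, and for our examples no average of VC classes does better. As a consequence, they cannot be learned by choosing a class of finite pseudo-dimension at random, as in random feature methods, and then searching within it. Table 1 summarizes the results.

| Assumption on the class | Approximation by expectation classes |
|---|---|
| Fat-shattering dimension bounded over all scales | Exact, using VC classes (Thm. 3) |
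| Dimension below a prescribed unbounded function $\Delta\ge2$ | Distance $1/2$ can be unavoidable (Thm. 3) |
| Dimension finite at every scale | The same, even using real-valued classes of any prescribed growth (Thm. 4) |
| $n$ points, dimension bounded at one fixed small scale | VC dimension $\Theta(\log n)$ is needed in the worst case (Thm. 11) |
| Definable in a stable metric theory | Distance $1/2$ can be unavoidable (Thm. 13) |

*Table 1: When a learnable class comes from random concept classes.*

The examples share one construction. We take a Boolean relation with which classes of small dimension have almost no correlation, and average $m$ copies of it. We keep this average only on a sparse bipartite graph, chosen so that along any four-cycle just one of the copies varies. A learner then meets the complexity of the relation only at scale $1/m$. But an approximating class must follow the average from $0$ to $1$ in $m$ steps, so it must detect one of the steps.

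**Organization.** Section 2 fixes notation. Section 3 introduces the classes generated by random concepts. Section 4 constructs the counterexamples and treats finite domains. Section 5 places the counterexamples in a stable theory. Related work is in Section 6 and conclusions are in Section 7.

## 2 Preliminaries

Results taken from the literature are labelled as facts.

**Hypothesis classes.** A *class* is a function $\mathcal H:X\times Y\to[0,1]$, viewed as the family of hypotheses $h_y=\mathcal H(\cdot,y)$. A *concept class* has values in $\{0,1\}$. The *dual class* exchanges $X$ and $Y$. The *distribution class* consists of the functions $x\mapsto\int\mathcal H(x,y)\,d\mu(y)$, for probability measures $\mu$ making these integrals defined.

We write $\|\mathcal H-\mathcal G\|$ for the uniform distance on $X\times Y$. *Reindexing* means composing a class with arbitrary maps into $X$ and $Y$. It increases none of the dimensions below, so comparing only classes with the same parameter space loses nothing.

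**Dimensions.** Let $\gamma\in(0,1]$. A set $S\subseteq X$ is *$\gamma$-shattered* if there are thresholds $\theta_x$ for which every pattern of *high* values ($\ge\theta_x+\gamma$) and *low* values ($\le\theta_x-\gamma$) on $S$ is realized. The supremum of the sizes of such sets is $\mathrm{fat}_\gamma(\mathcal H)$. The *pseudo-dimension* is $\sup_\gamma\mathrm{fat}_\gamma(\mathcal H)$. For a concept class it is the VC dimension.

For the sequential version, label the internal nodes of a complete binary tree by pairs $(x,\theta)$ and its leaves by hypotheses. The tree is *$\gamma$-shattered* if, at each node, the leaves below the upper child satisfy $h(x)\ge\theta+\gamma/2$ and those below the lower child satisfy $h(x)\le\theta-\gamma/2$. The supremum of the depths is $\mathrm{sfat}_\gamma(\mathcal H)$. For a concept class this is the Littlestone dimension. It is at least the VC dimension and at most the mistake bound of any deterministic online learner.

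**Fact 1** (Bartlett and Long, 1995; Rakhlin et al., 2015). *A class on countable sets is agnostic PAC learnable if and only if every $\mathrm{fat}_\gamma$ is finite. It is agnostic online learnable if and only if every $\mathrm{sfat}_\gamma$ is finite.*

Agnostic PAC learnability implies realizable PAC learnability. A class is *realizable online learnable* if some learner has uniformly bounded total absolute loss on all sequences labelled by a hypothesis of the class.

**Fact 2** (Mendelson and Vershynin, 2003, Theorem 1). *There are absolute constants $C_0\ge1\ge c_0>0$ with the following property. If $0<\delta<1$ and $\mathrm{fat}_{c_0\delta}(\mathcal H)\le d$, then for every finitely supported distribution $P$ on $X$, the hypotheses are covered by at most $(2/\delta)^{C_0d}$ balls of radius $\delta$ in $L_2(P)$.*

**Expectation classes.** A *measurable family* $\mathcal F=(\mathcal G_\omega)$ is a family of classes on $X\times Y$, indexed by a probability space, with each $\omega\mapsto\mathcal G_\omega(x,y)$ measurable. Its *expectation class* is $\mathbb E\mathcal F(x,y)=\mathbb E_\omega\,\mathcal G_\omega(x,y)$.

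**Fact 3** (Ben Yaacov, 2009; Anderson and Benedikt, 2025). *If $\sup_\omega\mathrm{fat}_\gamma(\mathcal G_\omega)$ is finite for every $\gamma$, then $\mathrm{fat}_\gamma(\mathbb E\mathcal F)$ is finite for every $\gamma$. The same holds for $\mathrm{sfat}$.*

## 3 Hypothesis classes from random concepts

**Definition 1.** The *randomized dimension* $\mathrm{RDim}_\varepsilon(\mathcal H)$ is the least $d$ such that $\|\mathcal H-\mathbb E\mathcal F\|\le\varepsilon$ for some measurable family $\mathcal F$ of concept classes of VC dimension at most $d$. The class is *VC-generated* if $\mathrm{RDim}_\varepsilon(\mathcal H)$ is finite for every $\varepsilon>0$.

By Fact 3, a VC-generated class has finite fat-shattering dimension at every scale.

A bound on $\mathrm{RDim}_\varepsilon$ can be checked on finite subsets of $X$ and $Y$. Indeed, a family on finite subsets extends to $X\times Y$ by reindexing. The concept classes of VC dimension at most $d$ form a compact subset of $\{0,1\}^{X\times Y}$, and the Radon probability measures on this subset are weak-$*$ compact.

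**Proposition 2.**

1. *A class of pseudo-dimension $d<\infty$ is the expectation class of a family of concept classes of VC dimension at most $d$.*
2. *The VC-generated classes are closed under reindexing, uniform limits, duals and distribution classes.*
3. *If $\mathcal H_1,\dots,\mathcal H_n$ are VC-generated and $u:[0,1]^n\to[0,1]$ is continuous, then $u(\mathcal H_1,\dots,\mathcal H_n)$ is VC-generated.*

*Proof.* (1) Use $\mathbf 1[\mathcal H>\theta]$ with $\theta$ uniform in $[0,1]$.

(2) Reindexing and limits are immediate. Duals are covered by the bound $2^{d+1}$ on dual VC dimension (Assouad, 1983). For distribution classes, restrict to finitely many points and measures. Each measure $\mu$ can then be taken finitely supported. Draw $y_\mu\sim\mu$ independently of the random concept class $\mathcal C_\omega$, and use $\mathcal C_\omega(x,y_\mu)$.

(3) By uniform continuity we may assume $\mathcal H_j=\mathbb E\mathcal F_j$. Let $\bar{\mathcal C}_j$ be the mean of $\ell$ independent draws from $\mathcal F_j$, and take $\mathbf 1[u(\bar{\mathcal C}_1,\dots,\bar{\mathcal C}_n)>\theta]$ with $\theta$ uniform. This is a Boolean combination of $n\ell$ classes of bounded VC dimension, so its VC dimension is bounded by the Sauer–Shelah lemma. By Chebyshev's inequality, its expectation tends uniformly to $u(\mathcal H_1,\dots,\mathcal H_n)$ as $\ell\to\infty$. ∎

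**Example 3.1.** Take finitely many unit vectors in a Hilbert space and a random hyperplane through the origin of their span. The relation "$x$ and $y$ lie on the same side" has VC dimension at most $1$ and probability $1-\arccos\langle x,y\rangle/\pi$. So $(1+\langle x,y\rangle)/2$ is VC-generated, even in infinite dimension. Alternating mixtures with continuous activation functions gives networks of fixed depth and unbounded width over these features. They are VC-generated as well.

## 4 Learnable classes far from all expectation classes

Our first theorem determines which bounds on fat-shattering dimension force a class to be VC-generated.

**Theorem 3.** *Let $\Delta:(0,1]\to\{2,3,\dots\}$ be nonincreasing.*

*If $\Delta$ is bounded, every class with $\mathrm{fat}_\gamma\le\Delta(\gamma)$ for all $\gamma$ is the expectation class of a family of concept classes of bounded VC dimension.*

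*If $\Delta$ is unbounded, there is a class $\mathcal H$ on countable sets with the following properties.*

1. *Both $\mathcal H$ and its dual satisfy $\mathrm{fat}_\gamma\le\Delta(\gamma)$ and $\mathrm{sfat}_\gamma\le4+2\log_2(1/\gamma)$ for all $\gamma$.*
2. *Both can be learned online in the realizable case with total absolute loss at most $4$.*
3. *$\|\mathcal H-\mathbb E\mathcal F\|\ge1/2$ for every measurable family $\mathcal F$ whose members each have finite pseudo-dimension.*

One might hope to recover a converse by allowing more complicated base classes. The second theorem excludes every choice with a prescribed growth of dimension.

**Theorem 4.** *Let $\Delta:(0,1]\to\mathbb N$ be arbitrary. There is an agnostic PAC and agnostic online learnable class $\mathcal H$ on countable sets with the following property. If each member of a measurable family $\mathcal F$ satisfies $\mathrm{fat}_\gamma\le\Delta(\gamma)$ for all sufficiently small $\gamma$, then $\|\mathcal H-\mathbb E\mathcal F\|\ge1/2$.*

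The family may have just one member. So, for example, some learnable class is not within $0.49$ of any class whose dimension is polynomial in $1/\gamma$. Moreover, countably many dimension functions are eventually dominated by a single $\Delta$. Hence no countable collection of agnostic PAC learnable classes yields all the others by reindexing, averaging and uniform approximation.

The next four subsections prove both theorems.

### 4.1 A relation that classes of small dimension cannot detect

Let $q\ge3$ be a power of $3$, let $N\ge1$, and let $F$ be the field with $Q=q^N$ elements. Identify $F$ with $\mathbb F_q^N$ by choosing a basis, and write $\langle s,t\rangle\in\mathbb F_q$ for the dot product. Put
$$R_\pm=\{(s,t)\in F^2:\langle s,t\rangle=\pm1\}.$$
Each of these sets has $(Q-1)Q/q\ge Q^2/(2q)$ elements. Let $r$ be the indicator of $R_+\cup\{(0,0)\}$. It is symmetric, and the extra entry ensures that each of its rows takes both values.

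As a concept class, $r$ has mistake bound at most $N$. To see this, predict $1$ only when all consistent concepts do. A mistake at $s=0$ identifies the target. Any other mistake lowers the dimension of the affine space of parameters satisfying the positive examples. So the VC and Littlestone dimensions of $r$ are at most $N$.

**Lemma 5.** *Let $0<\delta<1$, and let $\mathcal G:F\times F\to[0,1]$ satisfy $\mathrm{fat}_{c_0\delta}(\mathcal G)\le d$. Then*
$$\bigl|\operatorname{avg}_{R_+}\mathcal G-\operatorname{avg}_{R_-}\mathcal G\bigr|\le 2q\Bigl(\delta+2\sqrt{(2/\delta)^{C_0d}\,q^{-N}}\Bigr).$$

*Proof.* Let $D=\mathbf 1_{R_+}-\mathbf 1_{R_-}$, and let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Then
$$D(s,t)=\frac1q\sum_{j\in\mathbb F_q\setminus\{0\}}\bigl(\chi(-j)-\chi(j)\bigr)\,\chi(j\langle s,t\rangle).$$
Each matrix $\bigl(\chi(j\langle s,t\rangle)\bigr)_{s,t}$ is $\sqrt Q$ times a unitary matrix. So $D$ has operator norm at most $2\sqrt Q$.

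By Fact 2, write $\mathcal G=\mathcal G'+\mathcal G''$, where $\sum_{s,t}|\mathcal G''(s,t)|\le\delta Q^2$ and $\mathcal G'$ is $[0,1]$-valued with at most $M=(2/\delta)^{C_0d}$ distinct columns. The matrix $\mathcal G'$ has rank at most $M$ and Frobenius norm at most $Q$, hence trace norm at most $\sqrt M\,Q$. Therefore
$$\Bigl|\sum_{s,t}D(s,t)\,\mathcal G(s,t)\Bigr|\le\delta Q^2+2\sqrt M\,Q^{3/2}.$$
Divide by $|R_\pm|\ge Q^2/(2q)$. ∎

### 4.2 Cell systems

**Definition 6.** A *cell system* with parameters $(m,q,N)$ is a finite bipartite graph $(X,Y,\sim)$ with at least one edge, together with labels $a:X\to F^m$ and $b:Y\to F^m$. For each $i\le m$, its edges must be partitioned into $i$-cells.

An *$i$-cell* is a complete bipartite subgraph $\{x_s:s\in F\}\times\{y_t:t\in F\}$ on which $a_i(x_s)=s$, $b_i(y_t)=t$, and all other coordinates of $a$ and $b$ are constant.

The *class of the system* is
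$$\mathcal H(x,y)=\mathbf 1[x\sim y]\cdot\frac1m\sum_{i=1}^m r\bigl(a_i(x),b_i(y)\bigr).$$

For $0\le i\le m$, let $E_i$ be the set of edges with $(a_j,b_j)\in R_+$ for $j\le i$ and $(a_j,b_j)\in R_-$ for $j>i$. These sets are nonempty, since moving within cells lets us reset the coordinates one at a time. Define the *advantage* of a class $\mathcal G$ on $X\times Y$ by
$$\mathrm{adv}(\mathcal G)=\operatorname{avg}_{E_m}\mathcal G-\operatorname{avg}_{E_0}\mathcal G.$$
As $\mathcal H$ equals $1$ on $E_m$ and $0$ on $E_0$,
$$\mathrm{adv}(\mathcal G)\ge1-2\|\mathcal H-\mathcal G\|.\tag{1}$$

**Lemma 7.** *If $0<\delta<1$ and $\mathrm{fat}_{c_0\delta}(\mathcal G)\le d$, then*
$$|\mathrm{adv}(\mathcal G)|\le2mq\Bigl(\delta+2\sqrt{(2/\delta)^{C_0d}\,q^{-N}}\Bigr).$$

*Proof.* The sets $E_{i-1}$ and $E_i$ meet the same $i$-cells. They meet each such cell in copies of $R_-$ and $R_+$ respectively. Apply Lemma 5 to the restriction of $\mathcal G$ to each of these cells, and average over the cells. This bounds $|\operatorname{avg}_{E_i}\mathcal G-\operatorname{avg}_{E_{i-1}}\mathcal G|$. Sum over $i$. ∎

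### 4.3 Learnability of rigid systems

The complete bipartite graph on $F^m\times F^m$ is a cell system, but its class has large dimension at a constant scale. We need systems in which different coordinates cannot vary together. Call a cell system *rigid* if the following hold.

* **(R1)** Distinct neighbours of a vertex have distinct labels.
* **(R2)** If $x\ne x'$ are both adjacent to $y\ne y'$, then for some $i$ the labels $a(x),a(x')$ differ exactly in coordinate $i$, and so do $b(y),b(y')$.

**Example 4.1.** Let $X=Y=F^m\times F^{m(m-1)}$, with the first component as label. Using multiplication in $F$, declare
$$(a,A)\sim(b,B)\quad\Longleftrightarrow\quad A_{jl}+B_{lj}=a_jb_l\ \text{ for all }j\ne l.$$
To obtain the $i$-cells, fix $a_j$, $b_j$ and all $A_{jl}$ for $j\ne i$, and fix $B_{li}$ for $l\ne i$. The equations then determine $A$ from $a_i$ alone, and $B$ from $b_i$ alone. So this is a cell system.

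Condition (R1) is immediate. For (R2), the alternating sum of the equations around a four-cycle gives
$$(a_j-a_j')(b_l-b_l')=0\quad\text{for all }j\ne l.$$
By (R1), both $a-a'$ and $b-b'$ are nonzero. They must therefore be supported on the same single coordinate.

In a rigid system, let $X_0\times Y_0$ be the $i$-cell through an edge $(x,y)$. By (R1),
$$X_0=\{x'\sim y:\ a(x')\text{ agrees with }a(x)\text{ outside coordinate }i\},\tag{2}$$
and symmetrically for $Y_0$.

**Lemma 8.** *In a rigid system, suppose $x\ne x'$ have at least two common neighbours. Then there is a cell $X_0\times Y_0$ with $x,x'\in X_0$ such that $Y_0$ is their set of common neighbours. Every point outside $X_0$ has at most one neighbour in $Y_0$.*

*Proof.* By (R2), $a(x)$ and $a(x')$ differ in a single coordinate $i$, and the labels of any two common neighbours differ only there. Take the $i$-cell through $(x,y)$ for a common neighbour $y$. By (2) and its symmetric form, it contains $x'$ and all common neighbours. Conversely, every member of $Y_0$ is adjacent to both points.

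Suppose $x''\ne x$ has two neighbours in $Y_0$. Their labels differ in coordinate $i$, so by (R2) $a(x'')$ and $a(x)$ differ only there. Then (2) gives $x''\in X_0$. ∎

Now take a sequence of rigid systems with parameters $(m_k,q_k,N_k)$. Let $\mathcal H$ be the class on their disjoint union, with value $0$ between different systems. Write $\mathrm{adv}_k$ for advantage on the $k$th system, and put
$$\nu(\eta)=\sup\{N_k:m_k\le1/\eta\},\qquad\text{with }\sup\emptyset=0.$$

**Lemma 9.** *Both $\mathcal H$ and its dual satisfy:*

1. $\mathrm{fat}_\gamma\le2+\nu(2\gamma)$;
2. $\mathrm{sfat}_\gamma\le4+\log_2(1/\gamma)+\nu(\gamma)$;
3. *some online learner has total loss at most $3+\sup_kN_k/m_k$ on every realizable sequence.*

*Proof.* The definitions are symmetric, so we treat only $\mathcal H$. We use two observations. A positive value implies adjacency. On a cell of the $k$th system, $\mathcal H$ is a constant plus $r/m_k$.

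(1) Let $S$ be $\gamma$-shattered, with $|S|\ge3$. High values are positive. So $S$ lies in a single system, say the $k$th, and any two of its points have at least two common neighbours. By (R2), their labels differ in exactly one coordinate. This coordinate is the same for all pairs, since otherwise some pair would differ in two coordinates.

Fix distinct $x,x'\in S$ and take the cell from Lemma 8. A hypothesis that is high throughout $S$ lies in $Y_0$ and is adjacent to all of $S$. So $S\subseteq X_0$ by (2). The hypotheses that are high at $x$ and $x'$ lie in $Y_0$ and shatter $S\setminus\{x,x'\}$. It follows that $2\gamma\le1/m_k$ and $|S|-2\le N_k$.

(2) Walk down a $\gamma$-shattered tree whose root has the point $x$. First move to the upper child, so that all remaining hypotheses are adjacent to $x$.

Whenever the current node again has the point $x$, consider the diameter of the values $h(x)$ over the leaves below it. This diameter is at least $\gamma$, and one child has at most half of it. Move to that child. There are at most $1+\log_2(1/\gamma)$ such moves. At the first node with a point $x'\ne x$, move to the upper child.

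We have used at most $3+\log_2(1/\gamma)$ levels. Suppose a subtree of depth $\ell\ge2$ remains. Its leaves are distinct common neighbours of $x$ and $x'$, so they lie in the set $Y_0$ of Lemma 8. Each node in its first $\ell-1$ levels has at least two leaves below its upper child, so its point lies in $X_0$. Hence $\gamma\le1/m_k$, and these levels form a tree shattered by $r$. Thus $\ell\le1+\nu(\gamma)$.

(3) The learner repeats the label of any point already seen. On new points it predicts $0$ until two distinct points have had positive labels. This costs at most $2$.

If those points have only one common neighbour, the target is known. Otherwise take the cell from Lemma 8. On $X_0$, use the learner for $r$, at total cost at most $N_k/m_k$. Outside $X_0$, predict $0$. The first error there costs at most $1$ and identifies the target. ∎

### 4.4 Proofs of the main theorems

Both proofs work with any rigid systems having the stated parameters, for instance those of Example 4.1.

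*Proof of Theorem 3.* The bounded case is Proposition 2(1). In the unbounded case, for $k\ge1$ choose
$$N_k=k,\qquad m_k\ge2^k\ \text{ with }\ \Delta\Bigl(\frac1{2m_k}\Bigr)\ge k+2,\qquad q_k\ge km_k.$$
Then $2+\nu(2\gamma)\le\Delta(\gamma)$, $\nu(\gamma)\le\log_2(1/\gamma)$, and $N_k/m_k\le1$. Lemma 9 gives the first two properties.

Let $\mathcal G$ have pseudo-dimension $d<\infty$. Apply Lemma 7 with $\delta=q_k^{-2}$, using $m_k\le q_k$ and $2/\delta\le q_k^3$:
$$|\mathrm{adv}_k(\mathcal G)|\le\frac2k+4\,q_k^{\,2+(3C_0d-k)/2}\ \longrightarrow\ 0.\tag{3}$$
Each $\mathrm{adv}_k$ is a finite linear combination of entries and has absolute value at most $1$. For a measurable family of such classes, bounded convergence therefore gives
$$\mathrm{adv}_k(\mathbb E\mathcal F)=\mathbb E_\omega\,\mathrm{adv}_k(\mathcal G_\omega)\longrightarrow0.$$
By (1), $\|\mathcal H-\mathbb E\mathcal F\|\ge1/2$. ∎

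*Proof of Theorem 4.* For $k\ge2$ take $m_k=k$, $q_k=3$, and $N_k\ge k$ so large that
$$3^{N_k}\ge k^4\,(2k^2)^{C_0\Delta(c_0/k^2)}.$$
Every $\nu(\eta)$ is finite, so $\mathcal H$ is learnable by Lemma 9 and Fact 1. Suppose $\mathrm{fat}_\gamma(\mathcal G)\le\Delta(\gamma)$ for all small $\gamma$. Lemma 7 with $\delta=k^{-2}$ gives $|\mathrm{adv}_k(\mathcal G)|\le18/k$ for large $k$. Bounded convergence and (1) finish the proof as before. ∎

Because advantage is an average, we also get a lower bound on prediction error.

**Corollary 10.** *Let $\mathcal H$ be the class constructed for Theorem 3. Let $\mathcal G_\omega$ be a random nonempty set of functions $X\to[0,1]$, always of finite pseudo-dimension, for which the infima below are measurable. For every $\varepsilon>0$ there are a target $h_y$ and a finitely supported distribution $P$ with*
$$\mathbb E_\omega\ \inf_{g\in\mathcal G_\omega}\ \mathbb E_{x\sim P}\,|g(x)-h_y(x)|\ \ge\ \tfrac12-\varepsilon.$$

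*Proof.* In the $k$th system, draw $(x,y)$ from the equal mixture of the uniform distributions on $E_0$ and $E_{m_k}$. Let $P_y$ be the conditional law of $x$.

Fix $\omega$. Any selection $y\mapsto g_y\in\mathcal G_\omega$ defines a class $\mathcal G$ whose mean error is $(1-\mathrm{adv}_k(\mathcal G))/2$. The bound (3) is uniform over selections. So the mean over $y$ of the least error under $P_y$ tends to $1/2$. Apply bounded convergence in $\omega$, take $k$ large, and choose a $y$ for which the expected error is at least its mean. ∎

Thus a randomized learner whose possible outputs, for each seed, have finite pseudo-dimension does no better in the worst case than predicting $1/2$. This holds however many examples it sees.

### 4.5 Finite domains and a single scale

On a finite domain every class is VC-generated, and the question becomes quantitative.

**Theorem 11.** *Let $0<\varepsilon<1/2$.*

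1. *If $|X|\le n$ and $\mathrm{fat}_{c_0\varepsilon/8}(\mathcal H)\le d$, with $d\ge1$, then*
$$\mathrm{RDim}_\varepsilon(\mathcal H)=O\bigl(d\,\varepsilon^{-2}\log(1/\varepsilon)\log(n/\varepsilon)\bigr).$$
2. *For every $\gamma\in(0,1]$ there is $c=c(\gamma,\varepsilon)>0$ such that, for all large $n$, some class with $|X|,|Y|\le n$ has $\mathrm{fat}_\gamma\le2$ and $\mathrm{RDim}_\varepsilon\ge c\log n$.*

*Proof.* (1) We use the minimax argument of Moran and Yehudayoff (2016). Fix $y$ and a distribution $P$ on $X$. By Fact 2, the functions $|h-h_y|$ have empirical covering number at most $M=(16/\varepsilon)^{C_0d}$ at radius $\varepsilon/8$. Let $\widehat P$ be the empirical distribution of $\ell=\lceil128\,\varepsilon^{-2}\ln M\rceil$ draws from $P$. Symmetrization and the finite class lemma give
$$\mathbb E\sup_h\,\bigl(\mathbb E_P-\mathbb E_{\widehat P}\bigr)|h-h_y|\le2\Bigl(\frac\varepsilon8+\sqrt{\frac{2\ln M}{\ell}}\Bigr)\le\frac\varepsilon2.$$
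So there are $\ell$ points such that every hypothesis within $\varepsilon/2$ of $h_y$ on them is within $\varepsilon$ of $h_y$ in $L_1(P)$.

Divide $[0,1]$ into $\lceil2/\varepsilon\rceil$ equal intervals. For every list of $\ell$ point–interval pairs that some hypothesis satisfies, select one such hypothesis. The selected set $\mathcal A$ has size at most $(n\lceil2/\varepsilon\rceil)^\ell$. For every $y$ and $P$, it contains a function within $\varepsilon$ of $h_y$ in $L_1(P)$.

By the minimax theorem, each $y$ has a random $g_y\in\mathcal A$ with $\mathbb E|g_y(x)-h_y(x)|\le\varepsilon$ for all $x$. With $\theta$ uniform and independent, the concept class $\mathbf 1[g_y(x)>\theta]$ has expectation within $\varepsilon$ of $\mathcal H$. Its VC dimension is at most $\log_2|\mathcal A|$.

(2) Suppose $q=3$ and $\mathrm{adv}(\mathcal G)\ge\eta>0$. Lemma 7 with $\delta=\eta/(12m)$ rearranges to
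$$3^N\le(24m/\eta)^{\,2+C_0\,\mathrm{fat}_{c_0\delta}(\mathcal G)}.\tag{4}$$
Use Example 4.1 with $q=3$, a fixed $m>\max(1,1/(2\gamma))$, and the largest $N$ with $3^{Nm^2}\le n$. Lemma 9 gives $\mathrm{fat}_\gamma\le2$. If an expectation class is within $\varepsilon$ of this class, then by (1) some member of its family has advantage at least $1-2\varepsilon$. By (4), that member has VC dimension $\Omega(\log n)$. ∎

The case $m=2$ has a consequence for *partial concept classes*, which take the values $0$, $1$ and "undefined". Their Littlestone dimension is defined using only the defined entries.

**Proposition 12.** *There is a partial concept class of Littlestone dimension $1$, on countable sets, that no agnostic PAC learnable class separates with a positive margin. That is, for no such class $\mathcal G$ are there $\theta$ and $\eta>0$ with $\mathcal G\le\theta$ on all $0$-entries and $\mathcal G\ge\theta+\eta$ on all $1$-entries.*

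*Proof.* Take the disjoint union of the systems of Example 4.1 with $m=2$, $q=3$ and $N=1,2,\dots$. Label $E_0$ by $0$ and $E_2$ by $1$, and leave all other entries undefined.

A shattered tree of depth two would give a four-cycle containing both labels. By Lemma 8, this cycle lies in one cell. But one coordinate pair $(a_j,b_j)$ is constant on that cell, so the cell cannot meet both $E_0$ and $E_2$. Thus the dimension is at most $1$. It equals $1$ because some point receives both labels.

A separating class has advantage at least $\eta$ in every system. By (4), its fat-shattering dimension at scale $c_0\eta/24$ is infinite. ∎

## 5 A stable theory that does not come from a randomization

We use continuous logic as in Ben Yaacov and Usvyatsov (2010). Formulas are $[0,1]$-valued and are built using continuous connectives, $\sup$ and $\inf$. A formula $\varphi(\bar x;\bar y)$ is *unstable* if, for some $\alpha<\beta$, there are arbitrarily long sequences with $\varphi(\bar x_i;\bar y_j)\le\alpha$ and $\varphi(\bar x_j;\bar y_i)\ge\beta$ whenever $i<j$.

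For one formula, stability corresponds to agnostic online learnability (Anderson and Benedikt, 2025). A *theory* is stable if all its formulas are, including those with quantifiers. We now meet this stronger requirement.

**Theorem 13.** *The counterexamples in Theorems 3 and 4 can be chosen so that each is defined by an atomic formula in a metric structure with a stable theory.*

Recall that a classical theory $\mathsf T$ is *NIP* if each of its formulas defines a class of finite VC dimension. Its *randomization* $\mathsf T^R$ is the continuous theory of random elements of models of $\mathsf T$.

**Fact 4** (Ben Yaacov and Keisler, 2009, Theorem 2.9). *The theory $\mathsf T^R$ eliminates quantifiers. In particular, each formula is uniformly approximable by continuous combinations of probabilities of events. These events are Boolean combinations of event variables and events of the form "the classical formula $\psi$ holds".*

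**Corollary 14.** *There is a metric structure with a stable theory that is not interpretable in any model of $\mathsf T^R$, for any complete classical NIP theory $\mathsf T$. In fact, one of its atomic formulas has distance at least $1/2$ from every reindexing of every class defined by a formula in such a model.*

*Proof.* Restrict one of the probabilities in Fact 4 to finitely many tuples. The events involved generate a finite Boolean algebra, and the restricted class is an average of Boolean matrices, one for each atom. On each atom, the matrix is a fixed Boolean combination of patterns of NIP formulas and of conditions depending only on the row or only on the column. So these matrices have uniformly bounded VC dimension.

By Proposition 2, every reindexing of a class defined in a model of $\mathsf T^R$ is VC-generated. Now apply Theorems 3 and 13. An interpretation would, after choosing representatives, express $\mathcal H$ as a uniform limit of such reindexings. ∎

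The rest of the section proves Theorem 13.

### 5.1 Cell systems from groups

Fix parameters $(m,q,N)$. Let $U$ and $V$ be two copies of the additive group $F^m$, with coordinate subgroups $U_i$ and $V_i$. All of these are $\mathbb F_3$-vector spaces. Define
$$\Gamma=\langle\,U,V\mid U_i\text{ commutes with }V_i\text{ for each }i\,\rangle,$$
a quotient of the free product $U*V$. Let $(a,b):\Gamma\to U\times V$ be the natural homomorphism.

The group $\Gamma$ is a *graph product* of the $U_i$ and $V_i$: it is their free product modulo commutation of specified pairs of factors.

**Fact 5** (Green, 1990; see also Hsu and Wise, 1999). *A graph product of finitely many finite groups is residually finite. That is, each nonidentity element survives in some finite quotient.*

Write $\Gamma_k$ for the group with parameters $(m_k,q_k,N_k)$. By Fact 5, it has a finite quotient $G_k$ through which $(a,b)$ factors, and in which every nonidentity product of at most $k+4$ elements of $U\cup V$ survives.

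Form the *coset graph* with $X=G_k/V$, $Y=G_k/U$, and an edge $(gV,gU)$ for each $g\in G_k$. Distinct elements give distinct edges, since $U\cap V$ is trivial. The maps $a$ and $b$ descend to labels on $X$ and $Y$.

**Lemma 15.** *This is a rigid cell system.*

*Proof.* The $i$-cells are the cosets $gU_iV_i$. Indeed, for $u\in U_i$ and $v\in V_i$, the edge $guv=gvu$ joins $guV$ to $gvU$.

The neighbours $gvU$ of $gV$ have the distinct labels $b(g)+v$, and the other side is symmetric. This gives (R1).

A four-cycle gives a relation $uvu'v'=1$ in $G_k$, where $u\in U$ and $v\in V$ are the nonzero label differences. By the choice of $G_k$, the relation holds in $\Gamma_k$. Applying $(a,b)$ shows that $u'=u^{-1}$ and $v'=v^{-1}$, so $u$ and $v$ commute. If $u_i\ne0$ and $v_j\ne0$ with $i\ne j$, killing all other coordinate subgroups would make $u_i$ and $v_j$ commute in $U_i*V_j$. This is impossible, which proves (R2). ∎

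We may therefore use these systems in Section 4.4. For either theorem, $m_k\to\infty$ and $q_k^{N_k}\to\infty$. Let $\mathcal M$ be their disjoint union, with two sorts, the discrete metric, and the predicates $\sim$ and $\mathcal H$.

### 5.2 Components of an ultrapower

Let $\mathcal M^*$ be an ultrapower of $\mathcal M$ by a nonprincipal ultrafilter on $\mathbb N$. It is $\aleph_1$-saturated and has cardinality $\mathfrak c=2^{\aleph_0}$. Every infinite ultraproduct of finite sets by this ultrafilter also has cardinality $\mathfrak c$.

Apart from the original finite systems, $\mathcal M^*$ consists of ultraproducts of systems along which $k\to\infty$. Fix one of these. It is the coset graph of an ultraproduct $G^*$ of the $G_k$, with respect to subgroups $U^*$ and $V^*$.

Let $I$ be the ultraproduct of the coordinate sets. Then $|I|=\mathfrak c$, and the coordinate subgroups $U_i^*,V_i^*$ for $i\in I$ have dimension $\mathfrak c$ over $\mathbb F_3$. The elements of finite support form the subgroups
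$$U_{\rm fin}=\bigoplus_{i\in I}U_i^*,\qquad V_{\rm fin}=\bigoplus_{i\in I}V_i^*.$$

**Lemma 16.** *The natural homomorphism from*
$$\Lambda=\langle\,U^*,V^*\mid U_i^*\text{ commutes with }V_i^*\text{ for each }i\in I\,\rangle$$
*to $G^*$ is injective.*

*Proof.* Let $w$ be a word over $U^*\cup V^*$ that is nontrivial in $\Lambda$. For some finite $J\subseteq I$, its letters lie in finite subspaces
$$U'=U'_\infty\oplus\bigoplus_{i\in J}U_i',\qquad V'=V'_\infty\oplus\bigoplus_{i\in J}V_i'.$$
Here $U_i'\le U_i^*$ and $V_i'\le V_i^*$, and all nonzero elements of $U'_\infty$ and $V'_\infty$ have infinite support.

In almost every factor of the ultraproduct, $J$ lifts to a set of distinct coordinates, and $U',V'$ lift isomorphically to subspaces of $U,V$, with $U_i'\le U_i$ and $V_i'\le V_i$. We may also assume that the nonzero elements of $U'_\infty$ and $V'_\infty$ have supports larger than $|J|+|U'_\infty|+|V'_\infty|$.

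Choose one coordinate from each of these supports, all distinct and outside $J$. Let $J_U$ and $J_V$ be the coordinates chosen for $U'_\infty$ and $V'_\infty$ respectively. Then $U'_\infty$ meets $\bigoplus_{i\notin J_U}U_i$ trivially. So there is a linear map $U\to U'$ that

* is the identity on $U'$,
* sends $U_i$ into $U_i'$ for $i\in J$, and
* kills $U_i$ for $i\notin J\cup J_U$.

Choose $V\to V'$ in the same way using $J_V$. For $i\in J$, the images of $U_i$ and $V_i$ commute in $\Lambda$. For $i\notin J$, one of the two images is trivial, because $J_U\cap J_V=\emptyset$.

The two maps thus define a homomorphism $\Gamma_k\to\Lambda$ taking the lifted word to $w$. The lifted word is therefore nontrivial in $\Gamma_k$. It is also nontrivial in $G_k$ once $k$ exceeds its length. ∎

Each infinite connected component of $\mathcal M^*$ is consequently a copy of the coset graph of such a group $\Lambda$. Put
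$$W=\langle\,U_{\rm fin},V_{\rm fin}\mid U_i^*\text{ commutes with }V_i^*\text{ for each }i\in I\,\rangle.$$
The map $W\to U_{\rm fin}\times V_{\rm fin}$ shows that both generating groups embed in $W$. Comparing presentations gives the amalgam
$$\Lambda=U^**_{U_{\rm fin}}W*_{V_{\rm fin}}V^*.$$

**Fact 6** (Serre, 1980, Chapter I.4). *In an amalgam $\Lambda=A*_CW*_DB$ over embedded subgroups, the factors embed, with $A\cap W=C$ and $B\cap W=D$. The graph on $\Lambda/A\sqcup\Lambda/W\sqcup\Lambda/B$ joining each $gW$ to $gA$ and $gB$ is a tree.*

Call the subgraph with edge set $gW$ a *sheet*. By Fact 6, every sheet is a copy of the coset graph of $W$ with respect to $U_{\rm fin}$ and $V_{\rm fin}$. In each component, the incidence graph between vertices and sheets is a tree. By the cardinalities above, all sheets in $\mathcal M^*$ are isomorphic. Left multiplication by $W$ is transitive on each side of a sheet.

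Finally, *$\mathcal H$ is constant on the edges of each sheet*. Indeed, the labels of two such edges differ in finitely many coordinates, while $m_k\to\infty$.

### 5.3 Counting orbits

Fix $L\ge1$ and partition $[0,1]$ into $L$ intervals of equal length. Colour each edge of $\mathcal M^*$ by the interval containing its $\mathcal H$-value. Each sheet has one colour. All isomorphisms below preserve the two sides.

**Lemma 17.** *For every countable vertex set $S$ and every $n$, the automorphisms of the coloured graph that fix $S$ pointwise have countably many orbits on $n$-tuples.*

*Proof.* We begin with three observations.

*(a) Each vertex of an infinite component lies in exactly $\mathfrak c$ sheets of each colour.* By symmetry, take a vertex on the $X$ side. Its edges correspond to the labels $b\in V^*$, and its sheets to the cosets of $V_{\rm fin}$. Every row of $r$ takes both values, so some $b$ gives the midpoint of any chosen interval.

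In each factor, take $\lfloor m_k^{1/4}\rfloor$ disjoint blocks of $\lfloor m_k^{1/4}\rfloor$ coordinates. Consider the vectors that are constant on each block and zero elsewhere. Their ultraproduct is a subgroup of $V^*$ of cardinality $\mathfrak c$ meeting $V_{\rm fin}$ trivially. Adding its elements to $b$ changes a vanishing fraction of the coordinates, so it leaves $\mathcal H$ unchanged. This gives $\mathfrak c$ sheets of the chosen colour.

*(b) In a sheet, the automorphisms fixing a countable set have countably many orbits on vertices.* Write coset representatives for the fixed vertices as words in the coordinate subgroups. These words use a countable set $J$ of coordinates, and countable subspaces of $U_i^*$ and $V_i^*$ for $i\in J$.

We may permute the coordinates outside $J$, and apply linear automorphisms to each $U_i^*$ and $V_i^*$ fixing these subspaces. Such maps preserve the presentation of $W$, so they act on the sheet, and they fix the given vertices. Add countably many new coordinates to $J$, and countably many new basis vectors at each coordinate of the enlarged set. Any finite word can be moved into the countable subgroup so generated.

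*(c) Isomorphisms extend.* Consider two subgraphs of infinite components, each a single vertex or a connected union of countably many sheets. Any isomorphism between them that preserves sheets and colours extends to their components. To extend it, use (a) at each matched vertex to match the remaining sheets by colour. Use transitivity to map each such sheet onto its partner, respecting the matched vertex, and continue outwards. No conflict arises because the incidence graph is a tree.

We now prove the lemma. It suffices to treat $n=1$, since we can then add orbit representatives to $S$ and use induction. The finite systems contain only countably many vertices. By (c), the infinite components that miss $S$ contribute at most two orbits.

In each remaining component, enlarge $S$ to contain every graph vertex on the incidence-tree path between two of its points. It stays countable. Call a sheet *pinned* if it contains at least two points of $S$. There are countably many pinned sheets, and they meet one another only in $S$. Together with $S$ they form a subtree of the incidence tree of the component.

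Follow the path from this subtree to a vertex $v$. It begins either at a vertex $v_0\in S$, or at a pinned sheet $\Sigma_0$ followed by a vertex $v_0\notin S$. It continues as $v_0,\Sigma_1,v_1,\dots,\Sigma_\ell,v_\ell=v$, where the $\Sigma_j$ are sheets and $\ell\ge0$. Record the following data.

* In the first case, record $v_0$. In the second, record $\Sigma_0$ and the orbit of $v_0$ under the automorphisms of $\Sigma_0$ fixing $S\cap\Sigma_0$.
* For $1\le j\le\ell$, record the colour of $\Sigma_j$ and the isomorphism type of $(\Sigma_j,v_{j-1},v_j)$.

By (b) and transitivity, there are countably many possible records. If two vertices have the same record, the corresponding isomorphisms of sheets fit together with the identity on $S$ and on the other pinned sheets. By (c), they extend to an automorphism fixing $S$ and taking one vertex to the other. ∎

*Proof of Theorem 13.* Suppose $\varphi(\bar x;\bar y)$ is unstable in the theory of $\mathcal M$, with thresholds $\alpha<\beta$. By compactness and saturation, $\mathcal M^*$ contains tuples $\bar y_t$ for rational $t$, and $\bar x_z$ for irrational $z$, such that
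$$\varphi(\bar x_z;\bar y_t)\le\alpha\ \text{ if }z<t,\qquad\varphi(\bar x_z;\bar y_t)\ge\beta\ \text{ if }z>t.$$
The connectives are uniformly continuous, and $\sup$ and $\inf$ do not enlarge uniform errors. So for some $L$, changing the predicate $\mathcal H$ by at most $1/L$ changes $\varphi$ by less than $(\beta-\alpha)/2$. Replace each edge value by the left endpoint of its colour interval, and let $\varphi'$ be the resulting interpretation of $\varphi$. Automorphisms of the coloured graph preserve $\varphi'$.

By Lemma 17, some such automorphism fixes every $\bar y_t$ and takes $\bar x_z$ to $\bar x_{z'}$, for some $z<z'$. For rational $t$ between $z$ and $z'$, however,
$$\varphi'(\bar x_z;\bar y_t)<\frac{\alpha+\beta}2<\varphi'(\bar x_{z'};\bar y_t).$$
This is a contradiction. ∎

## 6 Related Work

Randomization of structures originates with Keisler (1999). Preservation of stability and NIP is due to Ben Yaacov and Keisler (2009) and Ben Yaacov (2009). Anderson and Benedikt (2025) develop the quantitative learning theory of expectation classes, and we use their terminology. These works show that randomization preserves tameness. Our results concern the opposite direction.

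The closest counterexamples concern partial concept classes. Alon et al. (2021) give a partial class of VC dimension $1$ with no completion of finite VC dimension, using lower bounds for the Alon–Saks–Seymour problem. Cheung et al. (2023) obtain such an example with Littlestone dimension $2$. Attias and Kontorovich (2024) discuss what the failure of completion means for fat-shattering arguments. Those results concern one scale and one exact Boolean completion. They do not address averages of approximate completions, or real-valued classes that are learnable at every scale. Proposition 12 strengthens their qualitative conclusion to Littlestone dimension $1$ and to all learnable real-valued separators.

Other work limits particular representations. Dudley (1987) studies universal Donsker classes beyond convex hulls of VC classes. Ben-David et al. (2002) and Kamath et al. (2020) study deterministic and randomized linear embeddings, and Ashlagi et al. (2026) study embeddings in Banach spaces. Corollary 10 concerns a variant of the probabilistic representations of Beimel et al. (2013), with finite pseudo-dimension in place of bounded cardinality.

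Several of our tools are standard. Lemma 5 combines covering numbers with the usual spectral bound for inner product matrices, and Lemma 7 is a hybrid argument. Example 4.1 belongs to the family of graphs defined by bilinear equations (Lazebnik and Woldar, 2001). Omitting the diagonal equations leaves exactly the four-cycles we need. The upper bound in Theorem 11 uses known methods and is included to show that the lower bound has the right order.

Stability of geometries arising from graph products is studied by Baudisch et al. (2017). We do not use their theorems, since our number of factors is unbounded and we add a real-valued predicate. Hanson (2023) studies a different sense in which a theory can be essentially continuous, namely that it interprets no infinite discrete structure.

## 7 Conclusions

Random concept classes account for many learnable real-valued classes, but not for all of them, even approximately. The failure persists under arbitrarily slow unbounded growth of fat-shattering dimension, bounded realizable online loss, and stability of the entire theory. Enlarging the supply of base classes to any prescribed growth rate does not restore a converse.

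We have not given an intrinsic characterization of the VC-generated classes. Theorem 3 shows that slow growth of fat-shattering dimension cannot supply one. We also leave open whether the pairing between the unit balls of a uniformly convex Banach space and its dual, rescaled to $[0,1]$, is always VC-generated.
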